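\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Mm}{\mathfrak M}
\newcommand{\Ball}{\mathcal B}
\newcommand{\eps}{\epsilon}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\wb}{\overline}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Plug-in Off-Policy Assessment Is Minimax Optimal\\ for Every Risk Functional, up to a Sharp $\log^2$ Factor}
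\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logged data allow a policy to be studied before it is deployed. A popular recipe estimates the policy's reward distribution once, by importance sampling, and reads every risk of interest off that estimate. However, existing guarantees assume some continuity of the risk, and they leave open whether a purpose-built estimator could do much better. In this paper, we settle the matter under the standard second-moment condition. Let $W\ge2$ bound the second moment of the importance weights, and let $N=n/W$. For \emph{every} measurable functional of the reward distribution, the worst-case error of the self-normalized plug-in estimator is at most $C\log^2N$ times the minimax error for that functional. No continuity, monotonicity, convexity or symmetry is assumed. The factor $\log^2N$ is sharp, and no other estimate of the distribution improves it. The phenomenon is specific to off-policy data: on-policy, or under a bound on the largest weight, every plug-in method loses a factor of order $\sqrt N$ on some functional. As a consequence, we answer a question of Huang, Leqi, Lipton and Azizzadenesheli. Up to logarithms, a risk admits off-policy concentration at rate $1/\sqrt n$ if and only if it is Lipschitz in an averaged sense and its plug-in estimate is pointwise consistent.
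\end{abstract}

\section{Introduction}

A hospital that revises a treatment rule, or a platform that revises a recommender, wants to know how the new rule will behave before anyone is exposed to it. Contextual bandits are the usual model for such decisions. Each round presents a context, an action is taken, and only the reward of that action is recorded. The records come from a behavior policy $\beta$, while the question concerns a different target policy $\pi$.

The mean reward is seldom the only quantity of interest. Tail risk, dispersion, inequality and distance from a reference outcome are all functionals $\rho(F)$ of the reward distribution $F$ under $\pi$. Huang et al.~\cite{huang21} and Chandak et al.~\cite{chandak} proposed to treat them together, by forming one importance-weighted estimate $\wh F$ and reporting $\rho(\wh F)$ for each $\rho$. In particular, \cite{huang21} showed that the error is $O(1/\sqrt n)$ whenever $\rho$ is Lipschitz for the sup norm on CDFs.

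Two questions remain. The first closes~\cite{huang21}: is some generalized Lipschitz property necessary as well as sufficient for concentration? The second concerns the recipe itself: how much is lost by committing to one estimate of $F$ before looking at $\rho$? Experience with i.i.d.\ data suggests that the loss could be serious. Plug-in estimators are suboptimal for many nonlinear functionals, and both the improved estimators and the matching lower bounds rely on the structure of the functional at hand.

In this paper, we answer both questions without assuming any such structure. We measure overlap by the second moment $w_2$ of the importance weights. Write $\Mm_n(\rho,W)$ for the smallest worst-case error that any estimator of $\rho$ achieves over problems with $w_2\le W$. Our main result (Theorem~\ref{thm:main}) is that the weighted importance sampling estimate $\wh F_n$ satisfies
\[
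\sup_{w_2\le W}\E\big|\rho(\wh F_n)-\rho(F)\big|\;\le\;C\log^2(n/W)\cdot\Mm_n(\rho,W)
\qquad\text{for every }\rho,
\]
for all $W\ge2$ and $n\ge2W$, with an absolute constant $C$. There is no additive term, so the bound is informative at every rate. The minimax rate of any functional can therefore be found, up to this factor, by analyzing one explicit estimator. A version that is local in $F$ also holds (Theorem~\ref{thm:local}).

We then show that $\log^2(n/W)$ is the exact price of estimating the distribution first, whatever estimate is used (Theorem~\ref{thm:sharp}). The price becomes polynomial if the second moment is replaced by the maximum weight (Theorem~\ref{thm:wmax}). Finally, we introduce \emph{average-Lipschitz} risk functionals (Section~\ref{sec:functionals}) and use them to characterize the risks that admit concentration inequalities (Theorem~\ref{thm:iff}).

\section{Related Work}

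Off-policy estimation of reward distributions was developed in~\cite{huang21,chandak}. It has since been extended to Markov decision processes~\cite{huang22}, to time-uniform confidence bands~\cite{waudby,mineiro}, and to policy learning under Lipschitz risks~\cite{wan}. These works control the CDF and transfer the guarantee to risks that are continuous or monotone in it. For the mean reward, minimax analyses appear in~\cite{li15,wang17,ma}. The ratio $n/w_2$ is the classical effective sample size of importance sampling for bounded linear functionals~\cite{agapiou}.

For i.i.d.\ data, plug-in rates are known for Wasserstein-continuous risks~\cite{prashanth} and for convex risk measures~\cite{bartl}. Closest in spirit to our results is the work of Kania~\cite{kania}, who shows that a law-invariant coherent risk on a bounded interval has a uniformly consistent estimator exactly when its plug-in estimator is uniformly consistent. That result uses coherence and does not match rates.

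In the general theory of functional estimation, a two-point modulus determines the minimax rate of linear functionals~\cite{donoho,polyanskiy}. Nonlinear functionals can require priors with matching moments~\cite{lepski,cai}. This method shows that for entropy and related functionals the best estimator saves a logarithmic factor in sample size over the plug-in~\cite{vv,wuyang,jiao,hao}. General-purpose methods exist for \emph{symmetric} properties of discrete distributions~\cite{valiant,acharya,hjw}, although a single plug-in rule has limits at high accuracy~\cite{han}. We know of no earlier result in this literature or in off-policy evaluation that covers all functionals of a distribution.

We borrow several tools. Poissonization and moment matching come from the works above, and size-biasing the prior is a device of~\cite{wuyang}. Our priors are normalized completely random measures~\cite{kingman}, and Appendix~\ref{app:risk} uses the Bayesian bootstrap~\cite{rubin}. The new ingredient is a chain of priors that passes moments through all scales of atom size, with a different importance weight at each scale.

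\section{Problem Setting}\label{sec:setting}

An \emph{instance} consists of context and action spaces, a context distribution, policies $\pi$ and $\beta$ with $\pi(\cdot|x)\ll\beta(\cdot|x)$, and a reward distribution on $[0,D]$ for each context and action. The data are $n$ independent triples $(X_i,A_i,R_i)$ generated under $\beta$. The importance weight is $w=d\pi/d\beta$. We write $w_i=w(A_i,X_i)$, $w_2=\E_\beta[w^2]=\E_\pi[w]$, and $w_{\max}=\sup w$. The distribution of the reward under $\pi$ is $F$.

We identify distributions with their CDFs, and $\|F-F'\|_\infty$ is the sup distance between CDFs. For a signed measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$. For a finite measure $M$ on $[0,D]$ we put $\wb M=M/\|M\|$, with the convention $\wb 0=\delta_0$. The weighted importance sampling (WIS) estimate is
\[
\wh F_n=\wb{\textstyle\sum_{i\le n}w_i\delta_{R_i}} .
\]

A \emph{risk functional} is any Borel map $\rho$ from distributions on $[0,D]$ to $\mathbb R$, and $\osc(\rho)=\sup\rho-\inf\rho$. An estimator $T$ is a possibly randomized function of the data. It may depend on $\rho$, on $W$ and on both policies, but not on the context or reward distributions. For a set $\Ball$ of distributions, the minimax error is
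\[
\Mm_n(\rho,W;\Ball)=\inf_T\ \sup_{\text{instances}:\ w_2\le W,\ F\in\Ball}\ \E|T-\rho(F)| .
\]
We omit $\Ball$ when it contains all distributions. Throughout, $N=n/W$ and logarithms are natural. The letters $C,c,N_0$ denote positive absolute constants, and $C,c$ may change from line to line.

\section{Average-Lipschitz Risk Functionals}\label{sec:functionals}

Huang et al.~\cite{huang21} call $\rho$ \emph{$L$-Lipschitz} if $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$ for all $F,F'$. This restricts the response of $\rho$ to every perturbation. We relax it by restricting only the average response to one random perturbation. Proofs for this section are in Appendix~\ref{app:functionals}.

\subsection{Defining the Average-Lipschitz Risk Functionals}

Let $Q=\sum_jq_j\delta_{y_j}$ be a finite weighted list of rewards, with $q_j>0$, $\sum_jq_j=1$, and repeated values allowed. Keep each entry with probability one half and renormalize:
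\[
Q^\xi=\wb{\textstyle\sum_j\xi_jq_j\delta_{y_j}},\qquad \xi_j\ \text{i.i.d. Bernoulli}(1/2).
\]

\begin{definition}[Average-Lipschitz Risk Functional]
The \emph{halving modulus} of $\rho$ is
\[
\omega_\rho(u)=\sup\big\{\E|\rho(Q^\xi)-\rho(Q)|:\ \|q\|_2\le u\big\}.
\]
We call $\rho$ \emph{average-Lipschitz} with constant $L$ if $\omega_\rho(u)\le Lu$ for all $u>0$.
\end{definition}

The modulus involves no policy and no estimator. It sees only finitely supported distributions, so a qualitative condition is needed to tie the other values of $\rho$ to these.

\begin{definition}[Regular Risk Functional]
We call $\rho$ \emph{regular} if $\rho(\wh F_n)\to\rho(F)$ in probability on each fixed instance with $w_2<\infty$. No rate and no uniformity are required.
\end{definition}

\subsection{Examples}

\begin{lemma}\label{lem:examples}
Every risk functional that is continuous in the sup norm is regular. Moreover:
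\begin{enumerate}
\item[(a)] An $L$-Lipschitz risk functional is average-Lipschitz with constant $10L$.
\item[(b)] For any Borel $f:[0,D]\to[0,1]$, the expected utility $\int f\,dF$ is regular and average-Lipschitz with constant $6$.
\end{enumerate}
\end{lemma}

Part (a) covers the mean, variance, CVaR and the other Lipschitz risks of~\cite{huang21}. Part (b) shows that the new class is strictly larger, because the expected utility of a function of unbounded variation is not Lipschitz in the sup norm.

\section{Off-Policy Plug-in Estimation}\label{sec:plugin}

We now compare the plug-in estimator with the best estimator designed for $\rho$. Proofs are in Appendix~\ref{app:plugin}.

\subsection{Optimality of Weighted Importance Sampling (WIS)}

\begin{theorem}\label{thm:main}
Let $W\ge2$ and $N=n/W\ge2$. For every risk functional $\rho$, every instance, and every sample size $n'\ge Nw_2$,
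\[
\E\big|\rho(\wh F_{n'})-\rho(F)\big|\le C\log^2N\cdot\Mm_n(\rho,W).
\]
In particular,
\[
\Mm_n(\rho,W)\;\le\;\sup_{w_2\le W}\E\big|\rho(\wh F_n)-\rho(F)\big|\;\le\;C\log^2N\cdot\Mm_n(\rho,W).
\]
\end{theorem}

The estimate $\wh F_n$ uses neither $\rho$ nor $W$. The theorem also justifies the effective sample size for nonlinear problems: for $W\ge2$, the minimax error of any functional depends on $(n,W)$ only through $n/W$, up to a factor $C\log^2N$.

Read from right to left, the theorem produces lower bounds. Take any $F$, draw $\lceil N\rceil$ i.i.d.\ rewards from it, and compute the mean error of the empirical plug-in. Dividing by $C\log^2N$ gives a lower bound for all off-policy estimators.

\begin{remark}[General Outcomes and Losses]
Every standard Borel space embeds in $[0,D]$ as a Borel set, so Theorem~\ref{thm:main} applies to vector-valued and other structured outcomes. Its proof uses the loss only through the triangle inequality. It therefore holds for Borel maps $\rho$ into any separable metric space: scale the range to have diameter one, and truncate the metric at one. This covers, for example, a vector of risks under the maximum error.
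\end{remark}

The idea of the proof is to regard $\wh F_n$ as another candidate for the truth. Suppose that $F$ can be joined to the random distribution $\wh F_n$ by a chain of $J$ priors, with neighbors that the data cannot tell apart. An estimator with error $\Mm_n$ behaves alike under neighboring priors. Hence $\rho$ moves by $O(\Mm_n)$ at each link, and by $O(J\,\Mm_n)$ in total.

The obstacle is that $\wh F_n$ is made of atoms, which show up in a sample as repeated rewards. A context of weight $x$ reveals its rewards at the reduced rate $n/x$. Atoms in that context that are lighter than about $x\log N/n$ reveal only $O(\log N)$ moments of their sizes. However, the bound $w_2\le W$ allows such a context to carry mass at most $W/x$. We therefore create atoms in a nearly unobserved context of mass $N^{-1/2}$, and exchange them for more and more numerous lighter atoms with the same moments. A reserve of atoms at each scale keeps all masses nonnegative and prevents losses from compounding across scales. The resulting chain has $J=O(\log^2N)$.

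\subsection{Local Optimality}

For some risks, such as the value-at-risk, the global minimax error does not tend to zero. The chain of priors stays close to $F$, so we also obtain a statement that has content for them.

\begin{theorem}\label{thm:local}
Let $W\ge2$, $N\ge2$, and let $\rho$ take values in $[0,1]$. On every instance with $w_2\le W$ and $w_{\max}\le\sqrt{nW}$,
\[
\E\big|\rho(\wh F_n)-\rho(F)\big|\le C\log^2N\cdot\Mm_n(\rho,W;\Ball_F)+\frac{C}{N^2},
\qquad
\Ball_F=\Big\{F':\|F'-F\|_\infty\le\frac{C\log N}{\sqrt N}\Big\}.
\]
\end{theorem}

The competing estimator here is told the ball $\Ball_F$ in advance.

\subsection{Limits of All CDF Estimators}

A \emph{CDF estimator} $\wt F$ is a possibly randomized map from data to distributions on $[0,D]$. It may depend on the policies and on $W$, but not on $\rho$. This includes clipped, smoothed, monotonized and doubly robust estimates, provided that they return valid CDFs.

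\begin{theorem}\label{thm:sharp}
Let $W\ge2$ and $N\ge N_0$. For every CDF estimator $\wt F$ there is a nonconstant risk functional $\rho$, Lipschitz in the sup norm, such that
\[
\sup_{w_2\le W}\E\big|\rho(\wt F)-\rho(F)\big|\ge c\log^2N\cdot\Mm_n(\rho,W).
\]
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:sharp} give
\[
\inf_{\wt F}\ \sup_{\rho}\ \frac{\sup_{w_2\le W}\E|\rho(\wt F)-\rho(F)|}{\Mm_n(\rho,W)}\ \asymp\ \log^2N,
\]
where $\rho$ ranges over bounded nonconstant functionals, and WIS attains this order. The choice of the second moment is essential.

\begin{theorem}\label{thm:wmax}
Let $W\ge1$ and $N\ge N_0$, and consider only instances with $w_{\max}\le W$. For every CDF estimator $\wt F$ there is a risk functional $\rho$ with values in $[0,1]$ whose minimax error is at most $C/\sqrt N$, while the worst-case error of $\rho(\wt F)$ is at least $c$.
\end{theorem}

The case $W=1$ is ordinary i.i.d.\ sampling, so Theorem~\ref{thm:main} has no on-policy counterpart.

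\section{Off-Policy Risk Assessment}\label{sec:risk}

We can now say which risks can be assessed from logged data. The halving modulus bounds the minimax error from both sides. Proofs are in Appendix~\ref{app:risk}.

\begin{theorem}\label{thm:modulus}
Let $W\ge2$ and $N\ge2$.
\begin{enumerate}
\item[(a)] Every risk functional satisfies $\omega_\rho\big(\tfrac1{4\sqrt N}\big)\le C\log^2N\cdot\Mm_n(\rho,W)$.
\item[(b)] If $\rho$ is bounded and regular, $0<\alpha\le1$, and $\omega_\rho(u)\le Lu^\alpha$ for all $u>0$, then
\[
\Mm_n(\rho,W)\le \frac{CL}{\alpha}N^{-\alpha/2}+\osc(\rho)\,e^{-n/6}.
\]
\end{enumerate}
\end{theorem}

Unbounded functionals have infinite minimax error (Lemma~\ref{lem:hidden}), so nothing is lost by assuming boundedness. Below, $\wt O(u)$ means $O(u\log^b(1/u))$ as $u\to0$, with $b$ and the implied constant depending only on $\rho$ and $\alpha$.

\begin{theorem}\label{thm:iff}
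For a bounded risk functional $\rho$ and $0<\alpha\le1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Mm_n(\rho,2)=\wt O(n^{-\alpha/2})$.
\item[(ii)] $\rho$ is regular and $\omega_\rho(u)=\wt O(u^\alpha)$.
\item[(iii)] $\E|\rho(\wh F_n)-\rho(F)|=\wt O\big((w_2/n)^{\alpha/2}\big)$, uniformly over instances.
\item[(iv)] There are $C_\rho$ and $b$ such that, for all $n$ and $0<\delta\le1/2$, some estimator $T$ satisfies on every instance
\[
\Prob\left(|T-\rho(F)|\le C_\rho\log^b(en)\Big(\frac{w_2\log(1/\delta)}{n}\Big)^{\alpha/2}\right)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

With $\alpha=1$, this answers the question of~\cite{huang21} up to logarithmic factors. One procedure achieves (iv) whenever any does: split the data into $\lceil8\log(1/\delta)\rceil$ blocks, compute the WIS estimate on each, and report the median of the plug-in values. Replacing $\delta$ by $\delta/P$ covers $P$ risks at once.

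\begin{remark}[Monotone Risks]
If $\rho$ is monotone under stochastic dominance, there is an elementary answer without logarithms: $\Mm_n(\rho,2)=O(n^{-1/2})$ if and only if $\rho$ is Lipschitz in the sup norm. Sufficiency follows from Lemma~\ref{lem:examples} and Theorem~\ref{thm:modulus}(b). For necessity, let $u=\|F-F'\|_\infty$. Then $F'$ lies between the two distributions obtained from $F$ by moving its top mass $u$ to $0$, or its bottom mass $u$ to $D$. Lemma~\ref{lem:hidden} gives $|\rho(F)-\rho(F')|\le4\Mm_n(\rho,2)(1+2u\sqrt N)$, and we let $n\to\infty$.
\end{remark}

\section{Discussion}

Under a second-moment bound on the weights, estimating the distribution first and choosing the risk afterwards costs at most a factor of order $\log^2N$, and sometimes exactly that. We made no attempt to optimize the absolute constants, which are large. We end with the limits of the result and the questions they suggest.

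\paragraph{A Fixed Distribution of Weights.} Our benchmark is the worst case over $w_2\le W$. The instances used to prove Theorem~\ref{thm:main} are simple: they have two actions, $O(\log N)$ contexts, and weights at most $2\sqrt{nW}$ on those contexts. Still, Theorem~\ref{thm:wmax} shows that a tailored estimator can gain a great deal when the weights are known to be bounded. It remains to find the price of the plug-in for each fixed distribution of weights.

\paragraph{Reward Models and Unknown Behavior Policies.} We assume known policies and unrestricted reward distributions. It is open whether a doubly robust CDF estimate is similarly universal when one of them must be learned within a model class.

\paragraph{A Characterization Without Logarithms.} Theorem~\ref{thm:iff} determines polynomial rates. Outside the monotone case, we do not have an exact description of the functionals with minimax error $O(n^{-1/2})$.

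\appendix

\section{Proofs for Risk Functionals (Section~\ref{sec:functionals})}\label{app:functionals}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
By the strong law, $\int f\,d\wh F_n\to\int f\,dF$ almost surely for each bounded Borel $f$. Applying this to open and closed half-lines at finitely many quantiles, as in the Glivenko--Cantelli theorem, gives $\|\wh F_n-F\|_\infty\to0$. This proves both regularity claims.

Let $\kappa=\sum_j\xi_jq_j$. It has mean $1/2$ and variance $\|q\|_2^2/4$, so
\begin{equation}\label{eq:kappa}
\Prob(\kappa<1/4)\le4\|q\|_2^2\le4\|q\|_2 .
\end{equation}
When $\kappa>0$,
\[
\int f\,dQ^\xi-\int f\,dQ=\frac1\kappa\sum_j\big(\xi_j-\tfrac12\big)q_j\Big(f(y_j)-\int f\,dQ\Big).
\]
For $0\le f\le1$ the sum is centered with standard deviation at most $\|q\|_2/2$. With \eqref{eq:kappa}, this gives (b).

For (a), sort the $y_j$ and take $f=\Ind_{[0,t]}$. Let $S_k=\sum_{j\le k}(\xi_j-\frac12)q_j$. For every $t$, the sum above is at most $\max_k|S_k|+|\kappa-\frac12|$ in absolute value. By Doob's $L^2$ inequality this has mean at most $\frac32\|q\|_2$. With \eqref{eq:kappa}, we obtain $\E\|Q^\xi-Q\|_\infty\le10\|q\|_2$.
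\end{proof}

\section{Proofs for Plug-in Estimation (Section~\ref{sec:plugin})}\label{app:plugin}

\subsection{Preliminaries}\label{app:prelim}

\paragraph{Canonical Instances.} All our lower bounds use one pair of policies. Contexts are numbers $x\ge1$, the actions are $0$ and $1$, and
\[
\pi(1|x)=1,\qquad \beta(1|x)=1/x .
\]
Action $0$ gives reward $0$. A canonical instance is specified by the law of $X$ and the reward distribution of action $1$ in each context. Its target distribution $F$ is the mixture of these reward distributions, and $w_2=\E X$.

\paragraph{Parameters.} Put
\[
\eps=N^{-1/2},\qquad K=\lceil6000\log N\rceil,\qquad B_i=2^{-i}\eps .
\]
The \emph{scales} are the integers $i\ge0$ with $B_i\ge\eps^2$. They satisfy $i\le\log N$. We take $N_0$ large enough that $K\eps\le1/10$ for all $N\ge N_0$, and we assume $N\ge N_0$ unless stated otherwise.

\paragraph{Random Measures.} A \emph{profile} is a finite measure $\nu$ on pairs $(s,y)\in[0,\infty)\times[0,D]$. It prescribes the expected mass carried by atoms of size $s$ at reward $y$. Let $\{(s_l,y_l)\}$ be a Poisson process with intensity $s^{-1}\Ind_{\{s>0\}}\nu(ds,dy)$, and define
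\[
M_\nu=\nu(\{0\}\times\cdot)+\sum_ls_l\delta_{y_l},\qquad V(\nu)=\int s\,d\nu .
\]
The mean of $M_\nu$ is the $y$-marginal of $\nu$, and the variance of $\|M_\nu\|$ is $V(\nu)$. By Campbell's formula,
\begin{equation}\label{eq:laplace}
\E\exp\Big(-\int f\,dM_\nu\Big)=\exp\Big(-\int\frac{1-e^{-sf(y)}}{s}\,d\nu\Big),
\end{equation}
where the integrand is $f(y)$ at $s=0$. This holds for bounded $f\ge0$, and for all bounded $f$ if $s$ is bounded on the support of $\nu$.

The measure $M_{\nu+\nu'}$ is distributed as the sum of independent copies of $M_\nu$ and $M_{\nu'}$. By sharing the part $\nu\wedge\nu'$, we can therefore couple any two of these random measures so that
\begin{equation}\label{eq:couple}
\E\|M_\nu-M_{\nu'}\|\le\|\nu-\nu'\| .
\end{equation}
We also use the elementary bound, valid for finite measures with $M\neq0$,
\begin{equation}\label{eq:normalize}
\|\wb M-\wb{M'}\|\le2\|M-M'\|/\|M\| .
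\end{equation}

\paragraph{Tame Profiles.} Fix a distribution $F$, and let $\Ball=\{F':\|F'-F\|_\infty\le5K\eps\}$. For a profile with $y$-marginal $F$, write
\[
\err(\nu)=\E\big|\rho(\wb{M_\nu})-\rho(F)\big| .
\]
Call such a profile \emph{tame} if it is supported on $s\le\eps$ and $V(\nu)\le4\eps^2$. The process $t\mapsto M_\nu[0,t]-F(t)$ is a martingale. For tame $\nu$, \eqref{eq:laplace} and the inequality $e^u-1-u\le u^2$ on $[-1,1]$ give $\E e^{\pm(\|M_\nu\|-1)/\eps}\le e^4$. By Doob's inequality, the martingale stays in $[-K\eps,K\eps]$ with probability at least $1-2e^{4-K}$. On that event,
\begin{equation}\label{eq:tame}
\|M_\nu\|\ge9/10\qquad\text{and}\qquad\|\wb{M_\nu}-F\|_\infty\le2K\eps .
\end{equation}

Two tame profiles $\nu,\nu'$ are \emph{close} if $\|\nu-\nu'\|\le12\eps$. They are \emph{matched} if there are profiles $\nu^\circ$, $\alpha_i$, $\alpha_i'$, with $\alpha_i$ and $\alpha_i'$ supported on $s\le B_i$, such that
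\begin{gather}
\nu=\nu^\circ+\sum_i\alpha_i,\qquad\nu'=\nu^\circ+\sum_i\alpha_i',\qquad\sum_iB_i\|\alpha_i\|\le6\eps^2\log N,\label{eq:budget}\\
\int s^jf(y)\,d(\alpha_i-\alpha_i')=0\quad\text{for all scales $i$, all $0\le j\le K$, and all bounded Borel $f$.}\label{eq:match}
\end{gather}
Taking $j=0$ shows that $\|\alpha_i\|=\|\alpha_i'\|$, so the relation is symmetric.

\subsection{Proof: Global and Local Optimality of WIS}

Both theorems follow from the next proposition. The auxiliary lemmas are proved afterwards and do not depend on it.

\begin{proposition}\label{prop:key}
Let $\rho$ take values in $[0,1]$, and let $m=\Mm_n(\rho,W;\Ball)$. If $\nu$ is tame and $V(\nu)\le\eps^2$, then $\err(\nu)\le CK^2m+CN^{-2}$.
\end{proposition}

\begin{proof}
Disintegrate $\nu(ds,dy)=\mu_y(ds)F(dy)$, and set $h(y)=\max\{\eps^2,\int s\,d\mu_y\}$. Then $\eps^2\le h(y)\le\eps$ and $\int h\,dF\le2\eps^2$. Apply Lemma~\ref{lem:path} to $(\mu_y,h(y))$ for each $y$, obtaining measures $\mu_{y,0},\dots,\mu_{y,J}$ with $J\le CK^2$. Define $\nu_j(ds,dy)=\mu_{y,j}(ds)F(dy)$.

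Integrating the conclusions of that lemma against $F$ shows that every $\nu_j$ is tame, and that $\nu_{j-1},\nu_j$ are close for odd $j$ and matched for even $j$. We have $\nu_0=\nu$ and $M_{\nu_J}=F$, so $\err(\nu_J)=0$. Lemma~\ref{lem:step} now gives $\err(\nu)\le J(Cm+CN^{-3})$.
\end{proof}

\paragraph{A Normalization.} Write $\Mm=\Mm_n(\rho,W)$. Lemma~\ref{lem:hidden} gives $\osc(\rho)\le12\sqrt N\,\Mm$. Hence a bound of $C\log^2N\cdot\Mm$ on a difference of values of $\rho$ is trivial if $2\le N<N_0$, if $\Mm=\infty$, or if $\rho$ is constant. Otherwise we rescale so that $\inf\rho=0$ and $\sup\rho=1$. Then $\Mm\ge1/(12\sqrt N)$, and additive terms of order $1/N$ are at most $C\,\Mm$. We use this normalization in all proofs of global bounds.

Let $\nu$ be a probability profile with $V(\nu)\le\eps^2$. Chebyshev's inequality gives $\Prob(\|M_\nu\|<1/2)\le4/N$. By Lemma~\ref{lem:hidden} and \eqref{eq:normalize}, for any random finite measure $M'$,
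\begin{equation}\label{eq:perturb}
\E\|M_\nu-M'\|\le2\eps\quad\Longrightarrow\quad\E\big|\rho(\wb{M_\nu})-\rho(\wb{M'})\big|\le36\,\Mm+4/N\le C\,\Mm .
\end{equation}

\begin{corollary}\label{cor:global}
Every profile $\nu$ with $y$-marginal $F$ and $V(\nu)\le\eps^2$ satisfies $\err(\nu)\le C\log^2N\cdot\Mm$.
\end{corollary}

\begin{proof}
By Markov's inequality, $\nu(s>\eps)\le\eps$. Move this mass to $s=0$, keeping $y$ fixed. The resulting profile $\nu'$ satisfies the hypotheses of Proposition~\ref{prop:key}, and $\|\nu-\nu'\|\le2\eps$. Combine that proposition and $m\le\Mm$ with \eqref{eq:couple} and \eqref{eq:perturb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu$ be the law of $(w/n',R)$ under the target policy. Its $y$-marginal is $F$, it has no mass at $s=0$, and $V(\nu)=w_2/n'\le\eps^2$. On $s>0$, the intensity $s^{-1}\nu$ equals $n'$ times the law of $(w/n',R)$ under the behavior policy. Extend the data to an infinite i.i.d.\ sequence and draw $\wt n\sim\Poi(n')$ independently. We may then take
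\[
M_\nu=\frac1{n'}\sum_{i\le\wt n}w_i\delta_{R_i},\qquad M'=\frac1{n'}\sum_{i\le n'}w_i\delta_{R_i},\qquad\wb{M'}=\wh F_{n'} .
\]
Since $\E_\beta w=1$ and $n'\ge Nw_2\ge N$, we have $\E\|M_\nu-M'\|=\E|\wt n-n'|/n'\le\eps$. Apply Corollary~\ref{cor:global} and \eqref{eq:perturb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $N<N_0$ the additive term makes the claim trivial. Otherwise use the same $\nu$ and $M'$, with $n'=n$. The assumption $w_{\max}\le\sqrt{nW}=n\eps$ makes $\nu$ tame, so Proposition~\ref{prop:key} applies.

Let $\Sigma=\|M_\nu-M'\|$, so that $\E\Sigma\le\eps$. Since $0\le w/(n\eps)\le1$, we have $\E_\beta e^{w/(n\eps)}\le1+2/(n\eps)\le e^{2/\sqrt n}$. Therefore
\[
\E e^{\Sigma/\eps}\le\E e^{2|\wt n-n|/\sqrt n}\le C .
\]
Outside an event of probability $Ce^{-K}$, both \eqref{eq:tame} and $\Sigma\le K\eps$ hold. In that case $\wb{M_\nu}$ and $\wh F_n$ lie in $\Ball$, by \eqref{eq:normalize}. Lemma~\ref{lem:hidden} and \eqref{eq:normalize} then give $\E|\rho(\wh F_n)-\rho(\wb{M_\nu})|\le Cm+Ce^{-K}$. Finally, $\Ball\subseteq\Ball_F$ when the constant in $\Ball_F$ is large enough.
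\end{proof}

\subsection*{Auxiliary Lemmas}

\begin{lemma}[Hidden Mass]\label{lem:hidden}
Let $W\ge2$ and $N\ge1$. For any risk functional $\rho$, any convex set $\Ball$ of distributions, and $F,F'\in\Ball$,
\[
|\rho(F)-\rho(F')|\le4\,\Mm_n(\rho,W;\Ball)\big(1+\sqrt N\,\|F-F'\|\big).
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(2\sqrt N)$, and suppose first that $\|F-F'\|\le2\eta$. Then $F=(1-\eta)S+\eta P$ and $F'=(1-\eta)S+\eta P'$ for some distributions $S,P,P'$. Consider two canonical instances. Context $1$ has probability $1-\eta$ and reward distribution $S$. Context $x^*=1+(W-1)/\eta$ has probability $\eta$ and reward distribution $P$ or $P'$. Both instances have $w_2=W$.

The two datasets can be coupled to agree unless action $1$ is taken in context $x^*$. This has probability at most $n\eta/x^*\le n\eta^2/(W-1)\le1/2$. So the two errors of any estimator add up to at least $|\rho(F)-\rho(F')|/2$, which gives $|\rho(F)-\rho(F')|\le4\Mm_n(\rho,W;\Ball)$. In general, cut the segment from $F$ to $F'$ into $\lceil\sqrt N\|F-F'\|\rceil$ equal pieces.
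\end{proof}

The next lemma shows that matching moments hides the profile of a context. Contexts are observed even when their rewards are not, so the probability of the context must also be uninformative. We arrange this by adding a small amount of Gaussian noise to it.

\begin{lemma}[Matching Moments]\label{lem:moments}
Let $\alpha,\alpha'$ be profiles of mass at most one, supported on $s\le B$, that satisfy \eqref{eq:match}. Put $\lambda=K/(25B)$ and $\sigma=4B/\sqrt K$. Given $M=M_\alpha+8B\delta_0$, let $\Xi$ be a Poisson process on $[0,D]$ with intensity $\lambda M$, and let $U=\|M\|+\sigma G$ with $G$ an independent standard normal. Replacing $\alpha$ by $\alpha'$ changes the probability of any event determined by $(\Xi,U)$ by at most $2e^{-K/2}/B$.
\end{lemma}

\begin{proof}
We may assume that $s$ is bounded away from zero under both profiles. Indeed, the map $s\mapsto(1-\eta)s+\eta B$ preserves the hypotheses. For continuous $f\ge0$ and $\theta\ge0$,
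\[
\E e^{-\int f\,d\Xi-\theta\|M\|}=\E e^{-\int(\lambda(1-e^{-f})+\theta)\,dM}.
\]
By \eqref{eq:laplace} and dominated convergence, the law of $(\Xi,U)$ under the shifted profile converges weakly to the original law as $\eta\to0$. Total variation distance is lower semicontinuous under weak convergence, which justifies the reduction.

Fix a measurable $\Phi$ with values in $[0,1]$. For a finite measure $\mu$, let $H(\mu)=\E\,\Phi(\Xi,U)$, computed with $M=\mu+8B\delta_0$. Adding $s\delta_y$ to $\mu$ adds $\Poi(\lambda s)$ points at $y$ to $\Xi$ and shifts $U$ by $s$. Hence
\[
H(\mu+s\delta_y)=\sum_{k\ge0}e^{-\lambda s}\frac{(\lambda s)^k}{k!}\,\E\Big[\Phi(\Xi+k\delta_y,U)\,e^{sG/\sigma-s^2/(2\sigma^2)}\Big].
\]
The right side is an entire function of $s\in\mathbb C$, of modulus at most $\exp(2\lambda|s|+|s|^2/(2\sigma^2))$. On the circle $|s|=eB$ the exponent is $(2e/25+e^2/32)K\le K/2$. So the entire function
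\[
H_\mu(s,y)=\big(H(\mu+s\delta_y)-H(\mu)\big)/s
\]
is bounded by $e^{K/2}/B$ on that circle. By Cauchy's estimates, its Taylor polynomial of degree $K$ approximates it on $[0,B]$ to within $B^{-1}e^{K/2}\sum_{j>K}e^{-j}\le e^{-K/2}/B$. The Taylor coefficients are bounded Borel functions of $y$. By \eqref{eq:match},
\begin{equation}\label{eq:addone}
\Big|\int H_\mu\,d(\alpha'-\alpha)\Big|\le2e^{-K/2}/B\qquad\text{for every }\mu .
\end{equation}

Let $\alpha^u=(1-u)\alpha+u\alpha'$ and $\Lambda_u=s^{-1}\alpha^u$, which is a finite measure. Then
\[
\E H(M_{\alpha^u})=e^{-\|\Lambda_u\|}\sum_{k\ge0}\frac1{k!}\int H\Big(\sum_{l\le k}s_l\delta_{y_l}\Big)\,d\Lambda_u^{\otimes k}.
\]
Termwise differentiation gives the usual perturbation formula (see \cite[Chapter~19]{last}):
\[
\frac{d}{du}\E H(M_{\alpha^u})=\E\int H_{M_{\alpha^u}}\,d(\alpha'-\alpha).
\]
Integrate over $u\in[0,1]$ and use \eqref{eq:addone}.
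\end{proof}

\begin{lemma}[One Link]\label{lem:step}
Let $\rho$ take values in $[0,1]$, and let $m=\Mm_n(\rho,W;\Ball)$ for the ball $\Ball$ of Appendix~\ref{app:prelim}. If two tame profiles are close or matched, then $|\err(\nu)-\err(\nu')|\le Cm+CN^{-3}$.
\end{lemma}

\begin{proof}
Suppose that they are close, and use the coupling \eqref{eq:couple}. Outside an event of probability $4e^{4-K}$, both random measures satisfy \eqref{eq:tame}. Lemma~\ref{lem:hidden} and \eqref{eq:normalize} give
\[
\E\big|\rho(\wb{M_\nu})-\rho(\wb{M_{\nu'}})\big|\le4m\big(1+\tfrac{20}9\cdot12\big)+4e^{4-K}.
\]
Now suppose that they are matched.

\emph{Step 1: a random instance.} Write $M_\nu=M_{\nu^\circ}+\sum_iM_{\alpha_i}$ with independent summands. With independent standard normals $G_i$, define for each scale
\[
M_i=M_{\alpha_i}+8B_i\delta_0,\qquad U_i=\|M_i\|+\frac{4B_iG_i}{\sqrt K},\qquad\lambda_i=\frac{K}{25B_i},\qquad x_i=1+\frac{7n}{\lambda_i}.
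\]
Let $U=\|M_{\nu^\circ}\|+\sum_iU_i$. When all $U_i$ are positive, form the following canonical instance. Context $1$ has probability $\|M_{\nu^\circ}\|/U$ and reward distribution $\wb{M_{\nu^\circ}}$. Context $x_i$ has probability $U_i/U$ and reward distribution $\wb{M_i}$. Call its target distribution $F^\dagger$.

Let $Z=\eps^{-2}\sum_iB_i\|M_{\alpha_i}\|$. On the support of $\alpha_i$ we have $sB_i/\eps^2\le1$. So \eqref{eq:laplace}, \eqref{eq:budget} and the bound $e^u-1\le2u$ on $[0,1]$ give $\E e^Z\le N^{12}$. Let $\mathcal E$ be the event that \eqref{eq:tame} holds, that $|G_i|\le\sqrt K$ for all $i$, and that $Z\le K/400-16$. Then
\[
\Prob(\mathcal E^c)\le2e^{4-K}+2Ke^{-K/2}+e^{16}N^{12}e^{-K/400}\le CN^{-3}.
\]
On $\mathcal E$ we have
\[
\|M_{\alpha_i}\|+4B_i\le U_i\le\|M_{\alpha_i}\|+12B_i\le\tfrac32\|M_i\|,\qquad U\ge\|M_\nu\|\ge\tfrac9{10}.
\]
Since $n\eps^2=W$ and $\sum_iB_i^2\le\frac43\eps^2$, the instance then satisfies
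\[
w_2=1+\frac{175n}{KU}\sum_iB_iU_i\le1+\frac{200W}{K}(Z+16)\le1+\frac W2\le W .
\]
Also $\|UF^\dagger-M_\nu\|\le\sum_i12B_i\le24\eps$, so $\|F^\dagger-\wb{M_\nu}\|\le54\eps$ by \eqref{eq:normalize}. Thus $F^\dagger\in\Ball$, and Lemma~\ref{lem:hidden} gives
\begin{equation}\label{eq:dagger}
|\rho(F^\dagger)-\rho(\wb{M_\nu})|\le220m\qquad\text{on }\mathcal E .
\end{equation}

\emph{Step 2: simulating the data.} Given the variables above, let $\Xi_i$ be independent Poisson processes with intensities $\lambda_iM_i$. Set $\mathcal O=\big(M_{\nu^\circ},(\Xi_i,U_i)_i\big)$. We build a dataset from $\mathcal O$ alone. Draw $n$ contexts and actions, whose probabilities are determined by $\mathcal O$. In context $1$, draw rewards from $\wb{M_{\nu^\circ}}$. Whenever action $1$ is taken in context $x_i$, use the next point of $\Xi_i$, the points having been put in uniformly random order. The simulation fails if some $U_i\le0$ or some $\Xi_i$ runs out.

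Condition on the random measures and the $G_i$, and suppose that $\mathcal E$ holds. The points of $\Xi_i$ are the first $P_i\sim\Poi(\lambda_i\|M_i\|)$ terms of an i.i.d.\ sequence from $\wb{M_i}$ that is independent of $P_i$. The simulated data therefore agree with a true dataset from the instance unless the simulation fails. The number $Q_i$ of points needed is independent of $P_i$ and binomial, with mean
\[
\frac{nU_i}{Ux_i}\le\frac{3/2}{(9/10)\cdot7}\,\lambda_i\|M_i\|\le\frac{\lambda_i\|M_i\|}4 .
\]
Hence $\Prob(Q_i>P_i)\le\E\,2^{Q_i-P_i}\le e^{-\lambda_i\|M_i\|/4}\le e^{-2K/25}$.

Choose an estimator $T$ with values in $[0,1]$ whose error is at most $m+N^{-3}$ on all canonical instances with $w_2\le W$ and target distribution in $\Ball$. Let $T^\star$ be its output on the simulated data, or $0$ if the simulation fails. By \eqref{eq:dagger}, $\E|T^\star-\rho(\wb{M_\nu})|\le221m+CN^{-3}$. The triangle inequality gives
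\begin{equation}\label{eq:Tstar}
\Big|\err(\nu)-\E|T^\star-\rho(F)|\Big|\le221m+CN^{-3}.
\end{equation}

\emph{Step 3: comparison.} Repeat the construction with $\alpha_i'$ in place of $\alpha_i$. Then \eqref{eq:Tstar} holds for $\nu'$, and $T^\star$ is the same randomized function of $\mathcal O$. The components of $\mathcal O$ are independent, and the first has the same law in both constructions. By Lemma~\ref{lem:moments} and $B_i\ge1/N$, the two values of $\E|T^\star-\rho(F)|$ differ by at most $2KNe^{-K/2}\le CN^{-3}$.
\end{proof}

The last lemma is deterministic. It constructs the chain for a single reward value.

\begin{lemma}[Passing Moments Between Scales]\label{lem:path}
There is an integer $J\le CK^2$, depending only on $N$, with the following property. Let $\eps^2\le h\le\eps$, and let $\mu$ be a probability measure on $[0,\eps]$ with mean at most $h$. Then there are probability measures $\mu_0=\mu,\mu_1,\dots,\mu_J=\delta_0$ on $[0,\eps]$, with means at most $2h$, such that for $1\le j\le J$:
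\begin{enumerate}
\item[(a)] If $j$ is odd, then $\|\mu_j-\mu_{j-1}\|\le6h/\eps$.
\item[(b)] If $j$ is even, then $\mu_{j-1}=\mu^\circ+\sum_i\alpha_i$ and $\mu_j=\mu^\circ+\sum_i\alpha_i'$ with all terms nonnegative. The measures $\alpha_i,\alpha_i'$ live on $[0,B_i]$ and have equal moments of orders $0,\dots,K$, and $\sum_iB_i\|\alpha_i\|\le3h\log N$.
\end{enumerate}
All these measures depend measurably on $(\mu,h)$.
\end{lemma}

\begin{proof}
We join $\mu$, by at most $CK^2$ steps of types (a) and (b), to a measure that depends only on $h$. This is enough. Both types of step are reversible, so we can append the reversed path for $\delta_0$. A step that changes nothing is of both types, so we can pad the path to obtain the stated parity and a common length. Measurability is clear from the formulas below.

\emph{Step 1: the reserves.} Let $z_0=0$, and for $1\le j\le K$ let $z_j=(1-\cos\phi_j)/2$ with $\phi_j=(2j-1)\pi/(2K)$. The points $z_1,\dots,z_K$ are the roots of the shifted Chebyshev polynomial $T_K(1-2z)$. It has value $1$ and derivative $-2K^2$ at zero, so
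\begin{equation}\label{eq:cheb}
\sum_{j=1}^K1/z_j=2K^2 .
\end{equation}
At $z=(1-\cos\phi)/2$, the $j$th Lagrange polynomial of the nodes $z_1,\dots,z_K$ equals $K^{-1}\big(1+2\sum_{l=1}^{K-1}\cos l\phi_j\cos l\phi\big)$, by discrete orthogonality of cosines. It is therefore bounded by $2$ on $[0,1]$. Multiplying it by $z/z_j$ gives the $j$th Lagrange polynomial of the nodes $z_0,\dots,z_K$. Calling the latter polynomials $\ell_0,\dots,\ell_K$, we have
\begin{equation}\label{eq:lagrange}
|\ell_j(z)|\le2z/z_j\qquad(0\le z\le1,\ 1\le j\le K).
\end{equation}
By \eqref{eq:cheb},
\[
\gamma_i=\frac12\delta_0+\frac1{4K^2}\sum_{j=1}^K\frac1{z_j}\,\delta_{B_iz_j}
\]
is a probability measure on $[0,B_i]$. Its mean is $B_i/(4K)$.

Let $\bar k\ge0$ be the largest integer for which $g:=\eps/(2^{\bar k+1}-1)$ is at least $h$. Then $h\le g\le3h$. Also $B_{\bar k}\ge g\ge\eps^2$, so $\bar k$ is a scale and $\bar k\le\log N$. The numbers $p_i=g/B_i$, for $0\le i\le\bar k$, sum to one. Our destination is $\sum_{i\le\bar k}p_i\gamma_i$.

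\emph{Step 2: interpolation.} Let $\Delta$ be a signed measure on $[0,\eps]$ with $\Delta([0,\eps])=0$, and let $\theta=\int s\,d|\Delta|$. Define
\[
\zeta_i=\sum_{j=0}^K\Big(\int_{[0,B_i]}\ell_j(s/B_i)\,d\Delta(s)\Big)\delta_{B_iz_j}.
\]
Interpolation is exact up to degree $K$, so $\zeta_i$ has the same moments of orders $0,\dots,K$ as the restriction $\Delta|_{[0,B_i]}$. By \eqref{eq:lagrange}, its coefficient at a node $j\ge1$ is at most $2\theta/(B_iz_j)$ in absolute value. The coefficients sum to $\Delta([0,B_i])=-\Delta((B_i,\eps])$, which is at most $\theta/B_i$ in absolute value. By \eqref{eq:cheb}, the coefficient at $0$ is then at most $(1+4K^2)\theta/B_i$ in absolute value. Therefore
\begin{equation}\label{eq:dominate}
|\zeta_i|\le\frac{10K^2\theta}{B_i}\,\gamma_i .
\end{equation}

\emph{Step 3: the path.} We fill the reserves from coarse to fine. Stage $0$ passes from $\mu$ to $p_0\gamma_0+(1-p_0)\mu$. This is a step of type (a), since $2p_0\le6h/\eps$.

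For $1\le k\le\bar k$, put $S=S_k=\big\lceil30K^2\big(\tfrac1{4K}+p_k\big)\big\rceil$. Stage $k$ visits the measures
\[
\mu^u=\sum_{i<k}p_i\gamma_i+up_k\gamma_k+\Big((1-u)p_k+\sum_{k<i\le\bar k}p_i\Big)\mu,\qquad u=0,\tfrac1S,\dots,1 .
\]
Their means are at most $h+(\bar k+1)g/(4K)\le2h$. Consecutive measures differ by $\Delta=(p_k/S)(\gamma_k-\mu)$, for which
\[
\theta\le\frac{p_k}S\Big(\frac{B_k}{4K}+h\Big)\le\frac gS\Big(\frac1{4K}+p_k\Big)\le\frac g{30K^2}.
\]
Define $\zeta_i$ as in Step 2 for $i<k$, and set $\zeta_k=0$. By \eqref{eq:dominate},
\begin{equation}\label{eq:third}
|\zeta_i|\le p_i\gamma_i/3 .
\end{equation}
Partition $[0,\eps]$ into $E_i=(B_{i+1},B_i]$ for $i<k-1$ and $E_{k-1}=[0,B_{k-1}]$. Put
\[
\tau_i=\Delta|_{E_i}+\zeta_{i+1}-\zeta_i\qquad(0\le i<k).
\]
Each $\tau_i$ lives on $[0,B_i]$, and its moments of orders $0,\dots,K$ vanish. Moreover $\zeta_0+\sum_{i<k}\tau_i=\Delta$. For $u\le1-1/S$, we advance in two steps:
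\[
\mu^u\ \longrightarrow\ \mu^u+\zeta_0\ \longrightarrow\ \mu^u+\Delta=\mu^{u+1/S}.
\]
The middle term is a probability measure, because $\zeta_0([0,\eps])=0$ and $\mu^u\ge p_0\gamma_0\ge|\zeta_0|$. It has the same mean as $\mu^{u+1/S}$. The first step is of type (a), by \eqref{eq:third}.

For the second step, take $\alpha_i=\tau_i^-$ and $\alpha_i'=\tau_i^+$ for $i<k$, take both to be zero at the other scales, and let $\mu^\circ=\mu^u+\zeta_0-\sum_i\tau_i^-$. We have
\[
\sum_{i<k}\tau_i^-\le\Delta^-+\sum_{i<k}(\zeta_{i+1}^-+\zeta_i^+)\le\frac{p_k}S\mu+\sum_{i<k}|\zeta_i|,
\qquad
\mu^u\ge\frac{p_k}S\mu+\sum_{i<k}p_i\gamma_i .
\]
So $\mu^\circ\ge0$ by \eqref{eq:third}. To check the last condition in (b), note that
\[
\sum_{i<k-1}B_i|\Delta|(E_i)\le2\theta,\qquad B_{k-1}\|\Delta\|\le\frac{4g}S,\qquad B_i\big(\|\zeta_i\|+\|\zeta_{i+1}\|\big)\le g .
\]
Since $\|\tau_i^-\|=\|\tau_i\|/2$ and $2\theta+4g/S\le g$, it follows that
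\[
\sum_iB_i\|\alpha_i\|\le\tfrac12(k+1)g\le kg\le3h\log N .
\]
Thus the second step is of type (b). Finally, $\sum_kp_k\le1$ and $\bar k\le K$, so the total number of steps is $1+2\sum_kS_k\le CK^2$.
\end{proof}

\subsection{Proof: Limits of All CDF Estimators}

We construct functionals that are easy to estimate, and then show that every CDF estimator fails on one of them or on a linear functional. We enlarge $N_0$ where needed.

\paragraph{A Family of Functionals.} For $a\ge0$ and $\lambda>0$, define
\[
\psi_a(u)=\int_0^u\big(1-e^{-v}\cos\sqrt{av}\big)\,dv,\qquad\Psi_{a,\lambda}(F)=\sum_y\psi_a\big(\lambda F\{y\}\big),
\]
where the sum runs over the atoms of $F$. We have $0\le\psi_a'(u)\le\min\{2,(1+a)u\}$. Hence
\begin{equation}\label{eq:Psi}
0\le\Psi_{a,\lambda}(F)\le\min\Big\{2\lambda,\ (1+a)\lambda^2\sum_yF\{y\}^2\Big\}.
\end{equation}
The functional is Borel, since it is the $F$-integral of a Borel function of $F\{y\}$, and $(F,y)\mapsto F\{y\}$ is upper semicontinuous. It is Lipschitz in the sup norm, since $|\psi_a(\lambda p)-\psi_a(\lambda p')|\le(1+a)\lambda^2(p+p')|p-p'|$ and $|F\{y\}-F'\{y\}|\le2\|F-F'\|_\infty$.

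\paragraph{An Estimator.} Let $b_k=(-a)^kk!/(2k)!$ and $c_k=\sum_{j<k}(1-b_j)$. Then $|b_k|\le a^k/k!\le e^a$ and $c_0=c_1=0$. For $P\sim\Poi(u)$ we have $\E b_P=e^{-u}\cos\sqrt{au}$ and $\frac d{du}\E c_P=\E[c_{P+1}-c_P]$. Since $|c_{k+1}-c_k|\le2e^a$, this gives
\[
\E c_P=\psi_a(u),\qquad\operatorname{Var}(c_P)\le4e^{2a}u .
\]
Suppose for now that $\wt n\sim\Poi(n/2)$ observations are available. Keep observation $i$ with probability $\min\{1,2\lambda w_i/n\}$. The kept rewards form a Poisson process with intensity $\lambda F_\lambda$, where
\[
F_\lambda(\cdot)=\E_\beta\big[\min\{w,n/(2\lambda)\}\Ind_{\{R\in\cdot\}}\big]\le F,\qquad\|F-F_\lambda\|\le\Prob_\pi\big(w>n/(2\lambda)\big).
\]
Let $T_\lambda=\sum_yc_{k(y)}$, where $k(y)$ is the number of kept rewards equal to $y$. Values that are not atoms of $F$ almost surely appear at most once, and so contribute nothing. Thus $T_\lambda$ has mean $\sum_y\psi_a(\lambda F_\lambda\{y\})$ and variance at most $4e^{2a}\lambda$. Consequently
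\begin{equation}\label{eq:Tlambda}
\E|T_\lambda-\Psi_{a,\lambda}(F)|\le2\lambda\,\Prob_\pi\big(w>n/(2\lambda)\big)+2e^a\sqrt\lambda .
\end{equation}
With only $n$ observations, we output $0$ when $\wt n>n$. This event has probability at most $e^{-n/6}$.

\paragraph{A Dichotomy.} Let $S$ consist of $\lceil N^2\rceil$ independent uniform points of $[0,D]$, and let $F_S$ be uniform on $S$. Consider the canonical instance with the single context $x=W$ and reward distribution $F_S$. It has $w_2=w_{\max}=W$. Let $O$ be the set of rewards observed with action $1$. By Markov's inequality, $\Prob(|O|\le4N)\ge3/4$. The unobserved points of $S$ are uniform and independent of $\wt F$, which has countably many atoms. So $\wt F(S)=\wt F(O)$ almost surely. With probabilities taken over both $S$ and the data, one of two cases holds.

\emph{Case 1: $\Prob(\wt F(S)<1/2)\ge1/2$.} Then for some fixed $S$, the functional $\rho(F)=F(S)$ has plug-in error at least $1/4$. It is nonconstant and Lipschitz in the sup norm. Ordinary importance sampling estimates it with error at most $\sqrt{w_2/n}\le N^{-1/2}$ on either class of instances. Theorems~\ref{thm:sharp} and~\ref{thm:wmax} both follow in this case.

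\emph{Case 2: otherwise.} With probability at least $1/4$, both $\wt F(O)\ge1/2$ and $|O|\le4N$ hold. On that event,
\begin{equation}\label{eq:grain}
\text{the atoms of $\wt F$ of mass at least $1/(16N)$ have total mass at least $1/4$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} in Case 2]
Let $a=\frac18\log N$, and let $\Lambda$ be the set of powers of two in $[N^{3/4},N^{7/8}]$, so that $|\Lambda|\asymp\log N$. Define
\[
\rho=\sum_{\lambda\in\Lambda}\lambda^{-2}\Psi_{a,\lambda}.
\]
By \eqref{eq:Psi}, $0\le\rho\le1$ and $\rho(F_S)\le(1+a)|\Lambda|/N^2\le1/N$. By \eqref{eq:Tlambda} and geometric summation, the estimator $\sum_\lambda\lambda^{-2}T_\lambda$ gives
\[
\Mm_n(\rho,W)\le\E_\pi\sum_{\lambda\in\Lambda:\ \lambda>n/(2w)}\frac2\lambda+\sum_{\lambda\in\Lambda}\frac{2N^{1/8}}{\lambda^{3/2}}+e^{-n/6}\le\frac{8W}n+\frac4N+e^{-n/6}\le\frac CN .
\]

The function $t\mapsto\int_0^t(1-\max\{0,\cos\sqrt v\})\,dv$ is continuous and positive for $t>0$. It is asymptotic to $t^2/4$ at zero and to $(1-1/\pi)t$ at infinity. It is therefore at least $c\min\{t,t^2\}$, and so $\psi_a(u)\ge cu\min\{1,au\}$. For $\lambda\in\Lambda$ we have $a\lambda\le16N$. Under \eqref{eq:grain} it follows that $\Psi_{a,\lambda}(\wt F)\ge ca\lambda^2/N$, and hence
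\[
\rho(\wt F)\ge\frac{ca|\Lambda|}N\ge\frac{c\log^2N}N .
\]
Averaged over $S$, the plug-in error is therefore at least $c\log^2N/N$. The same bound holds for some fixed $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wmax} in Case 2]
Take $a=0$, $\lambda=N/2$ and $\rho=\lambda^{-1}\Psi_{0,\lambda}$. Here $\psi_0(u)=u-1+e^{-u}$, so $0\le\rho\le1$. If $w_{\max}\le W=n/(2\lambda)$, the first term in \eqref{eq:Tlambda} vanishes. The minimax error is thus at most $2\lambda^{-1/2}+e^{-n/6}\le C/\sqrt N$.

By \eqref{eq:Psi}, $\rho(F_S)\le1/N$. Since $\psi_0(u)/u$ is increasing, \eqref{eq:grain} implies $\rho(\wt F)\ge8\psi_0(1/32)>0$. The plug-in error is therefore at least $c$ for some $S$.
\end{proof}

\section{Proofs for Risk Assessment (Section~\ref{sec:risk})}\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}(a)]
Use the normalization stated before Corollary~\ref{cor:global}, and let $\|q\|_2\le\eps/4$. With independent standard exponential variables $\eta_j$, put
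\[
M=\sum_j2q_j\xi_j\eta_j\,\delta_{y_j}.
\]
We show that $\rho(\wb M)$ is close to both $\rho(Q)$ and $\rho(Q^\xi)$. We use Frullani's integral $\int_0^\infty(1-e^{-tv})e^{-v/b}\,dv/v=\log(1+bt)$.

First,
\[
\E e^{-2t\xi_j\eta_j}=\frac{1+t}{1+2t}=\exp\Big(-\int_0^\infty\frac{1-e^{-tv}}v\big(e^{-v/2}-e^{-v}\big)\,dv\Big).
\]
The function $e^{-v/2}-e^{-v}$ is a probability density with mean $3$. Let $Y$ have this density. By \eqref{eq:laplace}, $M$ has the law of $M_\nu$ for $\nu=\sum_jq_j\operatorname{Law}(q_jY)\otimes\delta_{y_j}$. This profile has $y$-marginal $Q$ and $V(\nu)=3\|q\|_2^2\le\eps^2$. Corollary~\ref{cor:global} gives $\E|\rho(\wb M)-\rho(Q)|\le C\log^2N\cdot\Mm$.

Next, condition on $\xi$, and suppose that $\kappa=\sum_j\xi_jq_j\ge1/4$. Put $q_j'=\xi_jq_j/\kappa$. The same computation with the density $e^{-v}$ shows that $M/(2\kappa)=\sum_jq_j'\eta_j\delta_{y_j}$ has the law of $M_{\nu'}$ for $\nu'=\sum_jq_j'\operatorname{Law}(q_j'\eta_1)\otimes\delta_{y_j}$. This profile has $y$-marginal $Q^\xi$ and $V(\nu')=\|q'\|_2^2\le16\|q\|_2^2\le\eps^2$. So Corollary~\ref{cor:global} bounds the conditional mean of $|\rho(\wb M)-\rho(Q^\xi)|$ by $C\log^2N\cdot\Mm$.

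By \eqref{eq:kappa}, the event $\kappa<1/4$ contributes at most $1/N\le C\,\Mm$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}(b)]
Fix an instance with $w_2\le W$. Let $\wh F^{(t)}$ be the WIS estimate from $\Poi(t)$ observations, and let $q$ list its positive normalized weights. Keeping each observation with probability $1/2$ leaves a sample of size $\Poi(t/2)$. So we may take $\wh F^{(t/2)}=(\wh F^{(t)})^\xi$. If the list is empty, both estimates equal $\delta_0$.

The variable $t^{-1}\sum_iw_i$ has mean one and variance $w_2/t$. Hence
\[
\E\|q\|_2^2\le4\,\E\sum_i\frac{w_i^2}{t^2}+\Prob\Big(\frac1t\sum_iw_i<\frac12\Big)\le\frac{8W}t .
\]
By Jensen's inequality, $\E|\rho(\wh F^{(t/2)})-\rho(\wh F^{(t)})|\le L(8W/t)^{\alpha/2}$. Regularity and boundedness give $\E|\rho(\wh F^{(t)})-\rho(F)|\to0$ as $t\to\infty$. Summing over $t=n,2n,4n,\dots$, we obtain
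\[
\E|\rho(\wh F^{(n/2)})-\rho(F)|\le L\sum_{k\ge0}\Big(\frac8{2^kN}\Big)^{\alpha/2}\le\frac{CL}\alpha N^{-\alpha/2}.
\]
This estimator can be computed from $n$ observations except with probability $e^{-n/6}$. In the exceptional case we output $\rho(\delta_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{(i) implies (iii).} For an instance with $n/w_2\ge2$, let $n_1=\lfloor2n/w_2\rfloor$. Apply Theorem~\ref{thm:main} with $(n_1,2,n)$ in place of $(n,W,n')$. The plug-in error is at most $C\log^2(n_1/2)\,\Mm_{n_1}(\rho,2)$.

\emph{(i) implies (ii).} Regularity follows from (iii). For small $u$, apply Theorem~\ref{thm:modulus}(a) with $W=2$ and $n=\lfloor1/(8u^2)\rfloor$, and use that $\omega_\rho$ is nondecreasing.

\emph{(ii) implies (i).} Since $\rho$ is bounded, there are $C_\rho$ and $b\ge0$ with $\omega_\rho(u)\le C_\rho u^\alpha\log^b(e/u)$ on $(0,1]$, and $\omega_\rho$ is constant on $[1,\infty)$. So for each $0<\eta\le\alpha/2$ we have $\omega_\rho(u)\le C_\rho'\eta^{-b}u^{\alpha-\eta}$ for all $u>0$, with $C_\rho'$ independent of $\eta$. Apply Theorem~\ref{thm:modulus}(b) with $\eta=\min\{\alpha/2,1/\log n\}$.

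\emph{(iii) implies (iv).} Split the data into $k=\lceil8\log(1/\delta)\rceil$ blocks of size $\lfloor n/k\rfloor$. If $\lfloor n/k\rfloor<2w_2$, the claim holds for any estimate in the range of $\rho$, once $C_\rho$ is large enough. Otherwise, by Markov's inequality, the plug-in error on each block is at most four times its mean with probability at least $3/4$. By Hoeffding's inequality, the median obeys the same bound with probability at least $1-e^{-k/8}\ge1-\delta$.

\emph{(iv) implies (i).} Take $\delta=1/n$ and clip $T$ to $[\inf\rho,\sup\rho]$. The failure event adds at most $\osc(\rho)/n$ to the mean error.
\end{proof}

\end{document}
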